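# Moment convergence in regularized estimation of ergodic diffusions over logarithmic horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ergodic diffusion sampled $n$ times over $[0,T_n]$, the limit law of a regularized quasi-likelihood estimator does not depend on how fast $T_n$ diverges, whereas the available proofs of moment convergence need $T_n\ge n^{\epsilon}$. We show that the weakest condition valid for all models is $T_n/\log n\to\infty$. When $T_n\sim\tau\log n$, the number of convergent moments depends on the penalty. For bridge estimators with generic weights in index models, such as linear and log-linear variance models, the critical order is $2\tau\Lambda_R$. Here $\Lambda_R$ is the smallest exit rate of a region on which a parameter with smaller penalty reproduces the true diffusion coefficient. The AIC bias converges if $\tau\Lambda_R>1$ and diverges if $\tau\Lambda_R<1$. For a threshold-volatility model we obtain both transitions with exact constants.

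## 1 Introduction

This paper studies how long a diffusion must be observed for the moments of a regularized estimator to converge. We first recall the background. Let $X$ be an ergodic solution of
$$dX_t=a(X_t,\alpha)\,dw_t+b(X_t,\beta)\,dt,\tag{1.1}$$
observed at the times $t_j=jh_n$, $0\le j\le n$, where
$$T_n:=nh_n\to\infty,\qquad nh_n^2\to0.\tag{1.2}$$
Let $(\hat\alpha_n,\hat\beta_n)$ minimize the negative Gaussian quasi-log-likelihood plus a penalty, and put
$$\hat u_n=\sqrt n(\hat\alpha_n-\alpha_0),\qquad \hat v_n=\sqrt{T_n}(\hat\beta_n-\beta_0).$$
The limit law of $(\hat u_n,\hat v_n)$ is classical without a penalty [6, 17] and is also known for sparse penalties [2, 9]. The speed of $T_n$ plays no role in it.

Evaluating a bias, a risk or an information criterion requires convergence of moments. The usual tool is the polynomial type large deviation inequality (PLDI)
$$\sup_{n}\sup_{r>0}r^LP\big(|(\hat u_n,\hat v_n)|\ge r\big)<\infty\qquad\text{for all }L>0.\tag{1.3}$$
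Yoshida [18] proved it for the unpenalized estimator under the additional condition $T_n\ge n^\epsilon$. That condition has been kept in later work, from [15] to the recent treatment of the exact likelihood in [12]. It enters because the tail must be controlled up to $r\asymp\sqrt n$, while ergodic averages converge only at rate $\sqrt{T_n}$.

Masuda and Shimizu [9] extended the PLDI to regularized estimation with multiple and mixed rates. Kinoshita and Yoshida [7] showed that a PLDI for the unpenalized random field passes to the penalized one. Both arguments discard the penalty on the zero components, so neither can detect a gain from it. Moreover, the diffusion result [9, Corollary 4.8] asserts (1.3) with no condition on the design beyond (1.2). This raises two questions that we have not seen addressed. *How slowly may $T_n$ grow? Does the answer depend on the penalty?*

Our answers are as follows.

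- The PLDI holds for all models of [9] if and only if $T_n/\log n\to\infty$ (Theorem 3.5). Thus $T_n\ge n^\epsilon$ can be weakened, but the cited corollary does need a growth condition. The general PLDI theorem of [9] is unaffected. The drift estimator needs no growth condition at all.
- Suppose $T_n\sim\tau\log n$ and the penalty is of bridge type. Theorem 3.9 bounds the growth of each moment from both sides by exit rates of regions selected by the penalty. In index models with generic weights the bounds coincide and give the exact critical order (Corollary 3.10). The same exit rates decide the validity of the AIC bias correction (Corollary 3.14).
- In an explicit model with mean reversion $\kappa$, the $k$th moment tends to its Gaussian value if and only if $\kappa T_n-\frac k2\log n\to\infty$ (Theorem 4.1). In a variant, rescaling an irrelevant covariate changes the critical order from infinite to finite, although the oracle property in distribution holds throughout.

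The closest earlier idea is the key index of Uchida and Yoshida [16], whose nondegeneracy gives the PLDI over a fixed horizon. We use a discrete version of it. In our setting this index may vanish with positive probability, and the problem is to determine which of its degeneracies matter to a penalized estimator. The resulting divergence of moments occurs at a fixed parameter. It therefore differs from the unbounded maximal risk of sparse estimators found by Leeb and Pötscher [8].

Section 2 gives the setup. Section 3 contains the general results and their consequence for AIC, and Section 4 treats the explicit models. Two lemmas on exit rates are proved in Appendix A.

## 2 Setup

The process $X$ takes values in $\mathbb R^d$. The parameter $\theta=(\alpha,\beta)$ lies in a bounded convex domain $\Theta=\Theta_\alpha\times\Theta_\beta\subset\mathbb R^p\times\mathbb R^q$ containing the true value $\theta_0$. As in [9], the superscripts $\circ$ and $*$ mark the coordinates at which $\theta_0$ is zero and non-zero. Write $c=aa^\top$, $h=h_n$, $\Delta_jX=X_{t_j}-X_{t_{j-1}}$ and $f_{j-1}(\theta)=f(X_{t_{j-1}},\theta)$. For matrices put $A[B]=\operatorname{tr}(AB^\top)$. Set
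$$M_n(\theta)=\frac12\sum_{j=1}^n\Big\{\log\det c_{j-1}(\alpha)+\frac1h\,c_{j-1}^{-1}(\alpha)\big[(\Delta_jX-hb_{j-1}(\beta))^{\otimes2}\big]\Big\}.$$
The estimator $\hat\theta_n$ is any measurable minimizer over $\overline\Theta$ of
$$\mathbb H_n(\theta)=M_n(\theta)+\overline R^a_n(\alpha)+\overline R^b_n(\beta).$$
Condition (1.2) is always in force. We also put
$$\psi(x,\alpha)=\frac12\Big\{\log\frac{\det c(x,\alpha)}{\det c(x,\alpha_0)}+\operatorname{tr}\big(c^{-1}(x,\alpha)c(x,\alpha_0)\big)-d\Big\}.$$

We write $x_n\lesssim y_n$ if $x_n\le Cy_n$ with $C$ independent of $n$. The symbol $\xi_n$ denotes a nonnegative random sequence that does not depend on $\theta$ and is bounded in every $L^k$. It may change from line to line. A sequence of events is *negligible* if its probabilities are $O(n^{-L})$ for every $L$. For example, $\{\xi_n>n^\epsilon\}$ is negligible for each $\epsilon>0$.

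The model conditions are those of [9, Section 4].

**Assumption 2.1.**

1. The coefficients $a,b$ are Lipschitz in $x$ uniformly in $\theta$, and $\inf\det c>0$. The derivatives $\partial_x^i\partial_\theta^j(a,b)$, $i\le2$, $j\le4$, are continuous on $\mathbb R^d\times\overline\Theta$ and of polynomial growth in $x$ uniformly in $\theta$.
2. The process $X$ is ergodic with invariant law $\pi_0$ and exponentially strong-mixing, and $\sup_tE|X_t|^k<\infty$ for all $k$.
3. For some $\chi>0$ and all $\theta\in\overline\Theta$,
$$\int\psi(x,\alpha)\,\pi_0(dx)\ge\chi|\alpha-\alpha_0|^2,\qquad \int c^{-1}(x,\alpha_0)\big[(b(x,\beta)-b(x,\beta_0))^{\otimes2}\big]\pi_0(dx)\ge\chi|\beta-\beta_0|^2.$$

**Assumption 2.2.** For all $\theta\in\overline\Theta$,
$$\overline R^a_n(\alpha_0)-\overline R^a_n(\alpha)\le\xi_n\sqrt n\,|\alpha-\alpha_0|,\qquad \overline R^b_n(\beta_0)-\overline R^b_n(\beta)\le\xi_n\sqrt{T_n}\,|\beta-\beta_0|.$$

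Assumption 2.2 follows from the local Lipschitz and moment conditions on the penalties in [9]. It covers the truncated adaptive weights proposed there, as well as the zero penalty.

Both $|c|$ and $|c^{-1}|$ have polynomial growth, and $2\psi=\sum_i(z_i-1-\log z_i)$, where the $z_i$ are the eigenvalues of $c^{-1}(x,\alpha)c(x,\alpha_0)$. We may therefore fix $\Pi(x)=C(1+|x|)^C$ such that, with $c_0=c(\cdot,\alpha_0)$,
$$\Pi^{-1}|c-c_0|^2\le\psi\le\Pi|c-c_0|^2,\qquad |c^{-1}-c_0^{-1}|^2\le\Pi\psi,\qquad 2|c|\le\Pi.\tag{2.1}$$

## 3 Asymptotics

### 3.1 Estimates for the quasi-likelihood

We keep the empirical information random instead of replacing it by its ergodic limit. Define
$$K_n(\alpha)=\frac1n\sum_{j=1}^n\psi_{j-1}(\alpha),\qquad J_n(\theta)=\frac1{2n}\sum_{j=1}^nc_{j-1}^{-1}(\alpha)\big[(b_{j-1}(\beta)-b_{j-1}(\beta_0))^{\otimes2}\big].$$
The first lemma is a form of the usual martingale estimates; compare [18, Section 6].

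**Lemma 3.1.** *Under Assumption 2.1, for all $\theta\in\overline\Theta$,*
$$|M_n(\alpha,\beta)-M_n(\alpha_0,\beta)-nK_n(\alpha)|\le\xi_n\sqrt n\,|\alpha-\alpha_0|,$$
$$|M_n(\alpha,\beta)-M_n(\alpha,\beta_0)-T_nJ_n(\theta)|\le\xi_n\sqrt{T_n}\,|\beta-\beta_0|.$$

*Proof.* Put
$$A_j(\alpha)=c_{j-1}^{-1}(\alpha)-c_{j-1}^{-1}(\alpha_0),\qquad Y_j(\beta)=h^{-1}(\Delta_jX-hb_{j-1}(\beta))^{\otimes2}-c_{j-1}(\alpha_0).$$
Then
$$M_n(\alpha,\beta)-M_n(\alpha_0,\beta)=nK_n(\alpha)+\frac12\sum_jA_j(\alpha)[Y_j(\beta)].\tag{3.1}$$
Let $E_{j-1}$ denote conditional expectation at time $t_{j-1}$. By Itô's formula, the suprema over $\beta$ of $|Y_j|$, $|\partial_\beta Y_j|$, $h^{-1}|E_{j-1}Y_j|$ and $h^{-1}|E_{j-1}\partial_\beta Y_j|$ are bounded in every $L^k$, uniformly in $j$ and $n$.

Burkholder's inequality and $\sqrt n\,h\to0$ now bound the field $n^{-1/2}\sum_j\partial_\alpha A_j[Y_j]$ and its $\theta$-derivative in $L^k$, uniformly in $\theta$. By Sobolev's inequality with $k>p+q$, the supremum of this field is at most $\xi_n$. Since $A_j(\alpha_0)=0$, the first claim follows.

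The second remainder equals
$$-\sum_j(b_{j-1}(\beta)-b_{j-1}(\beta_0))^\top c_{j-1}^{-1}(\alpha)\,(\Delta_jX-hb_{j-1}(\beta_0)).$$
In every $L^k$, the last factor is $O(\sqrt h)$ and its conditional mean is $O(h^2)$. The same argument applies with the normalization $T_n^{-1/2}$. ∎

Comparing $\mathbb H_n(\hat\theta_n)$ with $\mathbb H_n(\alpha_0,\hat\beta_n)$ and with $\mathbb H_n(\hat\alpha_n,\beta_0)$, we obtain under Assumption 2.2
$$nK_n(\hat\alpha_n)\le\xi_n|\hat u_n|,\qquad T_nJ_n(\hat\theta_n)\le\xi_n|\hat v_n|.\tag{3.2}$$

The remainder in Lemma 3.1 can exceed the whole penalty. To see the effect of the penalty we need a sharper one-sided bound, valid however degenerate $K_n$ may be.

**Lemma 3.2.** *Under Assumption 2.1, for every $\epsilon>0$, outside a negligible event,*
$$\sup_{\theta\in\overline\Theta}\{M_n(\alpha_0,\beta)-M_n(\alpha,\beta)\}\le n^\epsilon.$$

*Proof.* We use the self-normalization device of [1]. Since $e^{x-x^2/2}\le1+x+x^2/2$ on $\mathbb R$, square-integrable martingale differences $m_j$ satisfy
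$$E\exp\Big\{\sum_jm_j-\frac12\sum_j(m_j^2+E_{j-1}m_j^2)\Big\}\le1.\tag{3.3}$$
Assume $\epsilon<1$ and put $\bar Y_j=Y_j-E_{j-1}Y_j$. The suprema over $\theta$ of
$$|\bar Y_j|^2+E_{j-1}|\bar Y_j|^2,\qquad h^{-2}|E_{j-1}Y_j|^2,\qquad \Pi(X_{t_{j-1}}),\qquad \big|\partial_\theta(\psi_{j-1}+\tfrac12A_j[Y_j])\big|$$
are bounded in every $L^k$. Hence, outside a negligible event, all of them are at most $G=n^{\epsilon/4}$ for every $j\le n$. By (2.1) we then have $V(\alpha):=\sum_j|A_j(\alpha)|^2\le GnK_n(\alpha)$.

Take an $n^{-2}$-net of $\overline\Theta$ with polynomially many points. At each point apply (3.3) to $m_j=-G^{-2}A_j[\bar Y_j]$. Markov's inequality and a union bound show that, outside a further negligible event, at every point of the net,
$$-\sum_jA_j[\bar Y_j]\le G^2(\log n)^2+\frac{V}{2G}.$$
Once $nh^2\le1$, we also have
$$\Big|\sum_jA_j[E_{j-1}Y_j]\Big|\le(VG)^{1/2}\le\frac{G^2}2+\frac V{2G}.$$
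Since $V/G\le nK_n$, identity (3.1) gives $M_n(\alpha_0,\beta)-M_n(\alpha,\beta)\le n^{\epsilon/2}(\log n)^2$ on the net for large $n$. This function of $\theta$ has Lipschitz constant at most $nG$, so passing to all of $\overline\Theta$ adds at most $1$. ∎

### 3.2 The threshold for all moments

To treat nearby and distant alternatives together, introduce the compact set
$$\mathcal A=\{\zeta=(\alpha,e):\ \alpha\in\overline\Theta_\alpha,\ |e|=1,\ \alpha-\alpha_0=|\alpha-\alpha_0|\,e\}.$$
For $\zeta\in\mathcal A$ put
$$D_\zeta(x)=\int_0^1\partial_\alpha c\big(x,\alpha_0+s(\alpha-\alpha_0)\big)[e]\,ds,\qquad Z_\zeta=\{x:D_\zeta(x)=0\}.$$
If $\alpha\ne\alpha_0$, then $Z_\zeta$ equals
$$Z(\alpha):=\{x:c(x,\alpha)=c(x,\alpha_0)\}.$$
If $\alpha=\alpha_0$, it is the set where the Fisher information in the direction $e$ vanishes. With $g_\zeta=|D_\zeta|^2/\Pi$, inequality (2.1) gives
$$K_n(\alpha)\ge\chi_n(\zeta)|\alpha-\alpha_0|^2,\qquad \chi_n(\zeta):=\frac1n\sum_{j=1}^ng_\zeta(X_{t_{j-1}}).\tag{3.4}$$

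For a closed set $Z\subset\mathbb R^d$ define
$$\Lambda(Z)=\sup_f\ \liminf_{T\to\infty}\ -\frac1T\log E\exp\Big(-\int_0^Tf(X_t)\,dt\Big)\in[0,\infty].\tag{3.5}$$
The supremum runs over nonnegative Lipschitz functions with compact support in $Z^c$. Lemma 3.8 will identify $\Lambda(Z)$ with the exit rate from $Z$. The following lemma is proved in Appendix A.1.

**Lemma 3.3.** *Under Assumption 2.1, $\Lambda(Z)>0$ whenever $Z\ne\mathbb R^d$.*

Assumption 2.1.3 and (2.1) give $\pi_0(\Pi|D_\zeta|^2)\ge\chi$ for $\alpha\ne\alpha_0$, and by continuity for every $\zeta\in\mathcal A$. Thus no $Z_\zeta$ equals $\mathbb R^d$. A function admissible in (3.5) for $Z_\zeta$ remains admissible for nearby $\zeta$, so $\zeta\mapsto\Lambda(Z_\zeta)$ is lower semicontinuous. Consequently
$$\Lambda_0:=\min_{\zeta\in\mathcal A}\Lambda(Z_\zeta)>0.$$

**Lemma 3.4.** *Let Assumption 2.1 hold, let $\mathcal K\subset\mathcal A$ be compact, and let $0<\ell<\inf_{\mathcal K}\Lambda(Z_\zeta)$. There are a relatively open set $\mathcal U\supset\mathcal K$ and $\delta>0$ such that, for every $L$,*
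$$P\Big(\inf_{\mathcal U}\chi_n<\delta\Big)\lesssim e^{-\ell T_n}+n^{-L}.$$

*Proof.* Fix $\zeta\in\mathcal K$. Choose an admissible $f$ and $\eta>0$ with $Ee^{-\int_0^Tf(X_t)dt}\lesssim e^{-(\ell+2\eta)T}$. Then
$$P\Big(\int_0^Tf(X_t)\,dt\le2\eta T\Big)\lesssim e^{-\ell T}.$$
The time average over $[0,T_n]$ differs from $n^{-1}\sum_jf(X_{t_{j-1}})$ by at most $\xi_n\sqrt h$. As $h\lesssim n^{-1/2}$, this difference exceeds $\eta$ only on a negligible event.

Since $g_\zeta>0$ on the compact support of $f$, there is $\epsilon>0$ such that $g_{\zeta'}\ge\epsilon f$ for all $\zeta'$ in a neighborhood of $\zeta$. The claim holds on that neighborhood with $\delta=\epsilon\eta$. A finite cover of $\mathcal K$ completes the proof. ∎

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, for all $k>0$ and $0<\ell<\Lambda_0$,*
$$E|\hat u_n|^k\lesssim1+n^{k/2}e^{-\ell T_n},\qquad E|\hat v_n|^k\lesssim1.$$
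*In particular, (1.3) holds if $T_n/\log n\to\infty$.*

*Conversely, there is a model satisfying Assumption 2.1 in which (1.3) fails whenever $\liminf T_n/\log n<\infty$. It fails for every penalty $\overline R^a_n(\alpha)=\sum_i\lambda_{n,i}|\alpha_i|^\gamma$ with $\gamma>0$ and positive, possibly random, weights.*

*Proof.* Apply Lemma 3.4 with $\mathcal K=\mathcal A$, and put $\Omega_n=\{\inf_{\mathcal A}\chi_n\ge\delta\}$. By (3.2) and (3.4),
$$|\hat u_n|\,1_{\Omega_n}\le\xi_n,\qquad P(\Omega_n^c)\lesssim e^{-\ell T_n}+n^{-L}.\tag{3.6}$$
Since $|\hat u_n|\lesssim\sqrt n$, the first bound follows.

For the drift, (2.1) gives, uniformly in $\alpha$,
$$J_n(\theta)\ge\frac1n\sum_j\frac{|b_{j-1}(\beta)-b_{j-1}(\beta_0)|^2}{\Pi(X_{t_{j-1}})}.$$
The construction of $\mathcal A$ and Lemma 3.4 apply with $(b,\beta)$ in place of $(c,\alpha)$, using the second inequality of Assumption 2.1.3. Since $|\hat v_n|\lesssim\sqrt{T_n}$, we get $E|\hat v_n|^k\lesssim1+T_n^{k/2}e^{-\ell'T_n}$ for some $\ell'>0$. The right-hand side is bounded.

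The PLDI follows from Markov's inequality. The converse is proved in (4.3). ∎

**Remark 3.6.** Both estimators can make an error of order one on an event whose probability is exponentially small in $T_n$. Such an error costs a power of $T_n$ for the drift, but a power of $n$ for the diffusion coefficient. This is why only the faster component can lose moments.

### 3.3 Logarithmic horizons

We now consider the boundary regime, with a bridge or lasso penalty on $\alpha$.

**Assumption 3.7.**

1. The process $X$ is stationary, $a(\cdot,\alpha_0)$ is bounded, and $x\cdot b(x,\beta_0)/|x|\to-\infty$ as $|x|\to\infty$.
2. $T_n/\log n\to\tau\in(0,\infty)$.
3. $\overline R^a_n=\lambda_nR$, where $R(\alpha)=\sum_i\omega_i|\alpha_i|^\gamma$ with fixed $\omega_i>0$ and $\gamma\in(0,1]$. The sequence $\lambda_n$ is nonrandom and $n^{\gamma/2}\lesssim\lambda_n\lesssim n^{1/2}$.

This penalty satisfies the first half of Assumption 2.2, because $|y|^\gamma-|x|^\gamma\le|y|^{\gamma-1}|x-y|$ for $y\ne0$. The range of $\lambda_n$ includes both the sparse and the standard asymptotics of [9].

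Let $S_T(Z)=\{X_t\in Z\text{ for all }t\le T\}$, and write $P_\mu=\int P_x\,\mu(dx)$. The next lemma is proved in Appendix A.2.

**Lemma 3.8.** *Under Assumptions 2.1 and 3.7.1, for every closed set $Z$,*
$$\Lambda(Z)=-\lim_{T\to\infty}\frac1T\log P(S_T(Z)).$$
*The same holds with $P_\mu$ in place of $P$, for any measure $\mu\le\pi_0$ whose density is locally bounded away from zero.*

For the closure of a smooth bounded domain, $\Lambda(Z)$ is thus the principal Dirichlet eigenvalue of the negative generator [3]. For a Lebesgue null set it is infinite.

The penalty enters through the function
$$\varrho(\zeta)=\frac{R(\alpha)-R(\alpha_0)}{|\alpha-\alpha_0|^\gamma},\qquad\alpha\ne\alpha_0.$$
It extends continuously to $\mathcal A$ by
$$\varrho(\alpha_0,e)=\sum_{i:\,\alpha_{0,i}=0}\omega_i|e_i|^\gamma+1_{\{\gamma=1\}}\sum_{i:\,\alpha_{0,i}\ne0}\omega_i\operatorname{sgn}(\alpha_{0,i})\,e_i.$$
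With the convention $\inf\emptyset=\infty$, put
$$\underline\Lambda=\inf\{\Lambda(Z_\zeta):\varrho(\zeta)\le0\},\qquad \overline\Lambda=\inf\{\Lambda(Z(\alpha)):\alpha\in\overline\Theta_\alpha,\ R(\alpha)<R(\alpha_0)\}.$$
Clearly $\Lambda_0\le\underline\Lambda\le\overline\Lambda$. Define the critical order by
$$k_c=\sup\{k>0:\ \textstyle\sup_nE|\hat u_n|^k<\infty\}.$$

**Theorem 3.9.** *Under Assumptions 2.1, 2.2 and 3.7, we have $2\tau\underline\Lambda\le k_c\le2\tau\overline\Lambda$. Moreover, for every $k>0$,*
$$\Big[\frac k2-\tau\overline\Lambda\Big]_+\le\liminf_n\frac{\log(1+E|\hat u_n|^k)}{\log n}\le\limsup_n\frac{\log(1+E|\hat u_n|^k)}{\log n}\le\Big[\frac k2-\tau\underline\Lambda\Big]_+.$$

*Proof.* We first bound the moments from above. Fix $0<\ell<\underline\Lambda$ and apply Lemma 3.4 to $\mathcal K=\{\varrho\le0\}$. This gives $\mathcal U$ and an event $\Omega_n'=\{\inf_{\mathcal U}\chi_n\ge\delta'\}$ whose complement has probability $O(e^{-\ell T_n}+n^{-L})$. On the compact set $\mathcal A\setminus\mathcal U$ we have $\varrho\ge\eta$ for some $\eta>0$.

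Work on $\Omega_n'\cap\{\hat\alpha_n\ne\alpha_0\}$, and let $\hat\zeta_n\in\mathcal A$ be the point with first component $\hat\alpha_n$. If $\hat\zeta_n\in\mathcal U$, then $|\hat u_n|\le\xi_n$ by (3.2) and (3.4). If $\hat\zeta_n\notin\mathcal U$, then minimality and Lemma 3.2 give, for any $\epsilon>0$ and outside a negligible event,
$$\eta\lambda_n|\hat\alpha_n-\alpha_0|^\gamma\le\lambda_n\{R(\hat\alpha_n)-R(\alpha_0)\}\le M_n(\alpha_0,\hat\beta_n)-M_n(\hat\theta_n)\le n^{\gamma\epsilon}.$$
In this case $|\hat u_n|\lesssim n^\epsilon$, because $\lambda_n\gtrsim n^{\gamma/2}$. This weaker bound is needed only outside the event $\Omega_n$ of (3.6). Hence
$$E|\hat u_n|^k\lesssim1+n^{k\epsilon}P(\Omega_n^c)+n^{k/2}e^{-\ell T_n}.$$
Since $\tau>0$, the probability $P(\Omega_n^c)$ decays at least as a fixed power of $n$. For small $\epsilon$ the middle term therefore tends to zero. Letting $\ell\uparrow\underline\Lambda$ proves the upper estimate and $k_c\ge2\tau\underline\Lambda$.

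For the lower estimate, take $\alpha'$ with $R(\alpha')<R(\alpha_0)$ and $\Lambda(Z(\alpha'))<\infty$. On $S_{T_n}(Z(\alpha'))$ we have $M_n(\alpha',\cdot)=M_n(\alpha_0,\cdot)$. Comparing $\hat\theta_n$ with $(\alpha',\hat\beta_n)$ and using Lemma 3.2, we get there, outside a negligible event,
$$\lambda_n\{R(\hat\alpha_n)-R(\alpha')\}\le M_n(\alpha_0,\hat\beta_n)-M_n(\hat\theta_n)\le n^{\gamma/4}.$$
Thus $R(\hat\alpha_n)\le R(\alpha')+o(1)$. By continuity of $R$, the estimator lies outside a fixed neighborhood of $\alpha_0$. Lemma 3.8 now gives
$$E|\hat u_n|^k\ge n^{k/2-\tau\Lambda(Z(\alpha'))+o(1)}.$$
Optimizing over $\alpha'$ completes the proof. ∎

We call (1.1) an *index model* if $c(x,\alpha)=\Psi(x,\Phi(x)\alpha)$, where $\Phi(x)$ is a matrix and $\Psi(x,\cdot)$ is injective with injective derivative. Linear and log-linear models for $c$ have this form. In an index model,
$$Z_{(\alpha,e)}=\{x:\Phi(x)e=0\}$$
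depends only on the line through $e$.

**Corollary 3.10.** *In the setting of Theorem 3.9, consider an index model with $\gamma<1$. Multiply the weights of the zero components by $t>0$. For all but countably many $t$ we have $\underline\Lambda=\overline\Lambda=:\Lambda_R$, and then*
$$k_c=2\tau\Lambda_R,\qquad E|\hat u_n|^k=n^{k/2-\tau\Lambda_R+o(1)}\quad\text{for }k>k_c.$$

*Proof.* Display the dependence on $t$, and let $t<t'$. Take $\zeta=(\alpha,e)$ with $\varrho_{t'}(\zeta)\le0$.

If $e^\circ=0$, then $s\mapsto R_t(\alpha_0+se)$ is strictly concave near $0$. Some $\alpha'=\alpha_0+se\in\Theta_\alpha$ therefore has $R_t(\alpha')<R_t(\alpha_0)$, and $Z(\alpha')=Z_\zeta$. If $e^\circ\ne0$, then necessarily $\alpha\ne\alpha_0$ and $\alpha^\circ\ne0$, so $R_t(\alpha)<R_{t'}(\alpha)\le R_t(\alpha_0)$.

In both cases $\overline\Lambda(t)\le\Lambda(Z_\zeta)$. Hence $\underline\Lambda(t)\le\overline\Lambda(t)\le\underline\Lambda(t')$. The first two quantities agree at every continuity point of the monotone function $\underline\Lambda(\cdot)$. ∎

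**Remark 3.11.** In an index model, a region $Z$ determines the linear system $\Phi(x)\alpha=\Phi(x)\alpha_0$, $x\in Z$. The region imposes no restriction on the moments when $\alpha_0$ is the unique minimizer of $R$ among the solutions in $\overline\Theta_\alpha$. This is the exact recovery condition behind the null space property of sparse approximation [5]. The constant $\Lambda_R$ is the smallest exit rate of a region on which recovery fails. It depends on $\gamma$ and on the ratios of the weights, but not on $\lambda_n$.

**Remark 3.12.** We do not determine $k_c$ when $\underline\Lambda<\overline\Lambda$. This can result from a tie $R(\alpha)=R(\alpha_0)$. Outside index models, it can also happen that $\underline\Lambda$ is attained only at points $\zeta=(\alpha_0,e)$.

In the latter case a weaker converse is available. Suppose that the derivative of $R$ at $\alpha_0$ along $e$ is negative and that $\lambda_n=n^{1/2-o(1)}$. On $S_{T_n}(Z_\zeta)$ we have $\partial_\alpha A_j(\alpha_0)[e]=0$ for all $j$. One more order of Taylor expansion in the proof of Lemma 3.1 then gives
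$$|M_n(\alpha_0+se,\beta)-M_n(\alpha_0,\beta)|\le\xi_n(ns^4+\sqrt n\,s^2).$$
For $s=n^{-1/6-\epsilon}$ with small $\epsilon>0$, this is $o(\lambda_ns)$ outside a negligible event. Minimality and Lemma 3.2 yield $R(\alpha_0)-R(\hat\alpha_n)\gtrsim s$, and so $|\hat u_n|\gtrsim n^{1/3-\epsilon}$. Therefore $2\tau\underline\Lambda\le k_c\le3\tau\underline\Lambda$.

Another estimator can avoid the loss at $\alpha_0$ only by incurring it at a competing parameter.

**Proposition 3.13.** *Let Assumptions 2.1 and 3.7.2 hold. Suppose that Assumption 3.7.1 holds at $(\alpha_0,\beta_0)$ and at $(\alpha_1,\beta_0)$, where $\alpha_1\ne\alpha_0$ and $\Lambda(Z(\alpha_1))<\infty$. Then every estimator $\check\alpha_n$ based on the path up to time $T_n$ satisfies*
$$\max_{i=0,1}E_{\alpha_i}|\sqrt n(\check\alpha_n-\alpha_i)|^k\ge n^{k/2-\tau\Lambda(Z(\alpha_1))+o(1)}.$$

*Proof.* Realize both models with the Lipschitz coefficients $c^{1/2}(\cdot,\alpha_i)$, the same Wiener process and the same starting point. By pathwise uniqueness they coincide until they leave $Z(\alpha_1)$. Let $\mu$ be the minimum of the two invariant laws. Its density is locally bounded away from zero by (A.1). On $S_{T_n}(Z(\alpha_1))$, both stationary path laws dominate $P_\mu$. The sum of the two risks is therefore at least
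$$\big(\sqrt n\,|\alpha_1-\alpha_0|/2\big)^k\,P_\mu\big(S_{T_n}(Z(\alpha_1))\big),$$
and Lemma 3.8 applies. ∎

### 3.4 Discussion

#### 3.4.1 Limits of the moments

We speak of *sparse tuning* when both penalties are of bridge type with fixed positive weights and $\gamma<1$, and their nonrandom intensities satisfy
$$n^{\gamma/2}\ll\lambda_n\ll n^{1/2},\qquad T_n^{\gamma/2}\ll\lambda_n'\ll T_n^{1/2}.$$
We recall the limit law in this case; see [9, Sections 3 and 4] and [7]. For $z=(u,v)$, the classical expansion is
$$M_n(\alpha_0+u/\sqrt n,\ \beta_0+v/\sqrt{T_n})-M_n(\theta_0)=\Delta_n^\top z+\tfrac12z^\top\Gamma z+o_p(1).\tag{3.7}$$
It holds in $C^1$ on compact sets under (1.2), with $\Gamma>0$ and $\Delta_n\to N(0,\Gamma)$ in law.

The sequence $\hat z_n=(\hat u_n,\hat v_n)$ is tight by (3.6) and Theorem 3.5. Setting $\hat z_n^\circ$ to zero changes $M_n$ by $O_p(|\hat z_n^\circ|)$ and lowers the penalty by a diverging multiple of $|\hat z_n^\circ|^\gamma$. The penalty on the other coordinates varies locally by $o(1)$. Hence, with $\Gamma_*$ the block of $\Gamma$ for the non-zero coordinates,
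$$P(\hat\theta_n^\circ=0)\to1,\qquad \hat z_n^*=-\Gamma_*^{-1}\Delta_n^*+o_p(1).\tag{3.8}$$
Theorems 3.5 and 3.9 thus give convergence of all moments of order below $k_c$ to those of the oracle law.

#### 3.4.2 The AIC bias

Let $\tilde M_n$ be computed from an independent copy of the data, and let $\tilde E$ denote integration over that copy. The bias considered in [9, Section 3.3.2], formed here with the quasi-likelihood, is
$$B_n=E\tilde E\,G_n,\qquad G_n=\{\tilde M_n(\hat\theta_n)-\tilde M_n(\theta_0)\}-\{M_n(\hat\theta_n)-M_n(\theta_0)\}.$$
See [14] for information criteria for unpenalized diffusion models. Let $p^*+q^*$ be the number of non-zero coordinates of $\theta_0$.

**Corollary 3.14.** *Let Assumption 2.1 hold with sparse tuning. If $T_n/\log n\to\infty$, then $B_n\to p^*+q^*$. Under Assumption 3.7,*
$$B_n\to p^*+q^*\quad\text{if }\tau\underline\Lambda>1,\qquad B_n\ge n^{1-\tau\overline\Lambda+o(1)}\quad\text{if }\tau\overline\Lambda<1.$$
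*The last bound is an equality when $\underline\Lambda=\overline\Lambda$.*

*Proof.* Lemma 3.1 gives
$$|G_n|\le\xi_n(1+|\hat z_n|^2).\tag{3.9}$$
In the convergent cases $\hat z_n$ is bounded in some $L^{2+\epsilon}$, so $G_n$ is uniformly integrable. As in [9], (3.7) and (3.8) give
$$G_n=(\Delta_n^*-\tilde\Delta_n^*)^\top\Gamma_*^{-1}\Delta_n^*+o_p(1).$$
The limit law has mean $p^*+q^*$.

For the divergence, stationarity, Lemma 3.1 and Assumption 2.1.3 give
$$\tilde E\{\tilde M_n(\hat\theta_n)-\tilde M_n(\theta_0)\}\ge\chi|\hat u_n|^2-C|\hat z_n|.$$
Minimality of $\hat\theta_n$ gives $M_n(\hat\theta_n)-M_n(\theta_0)\le C|\hat z_n|$. Thus $B_n\ge\frac\chi2E|\hat u_n|^2-C'$, and Theorem 3.9 applies. The matching upper bound follows from (3.9), Hölder's inequality and Theorem 3.9 with $k\downarrow2$. ∎

## 4 A diffusion with a volatility threshold

### 4.1 Exact asymptotics

Let $\phi(x)=x_+^3/(1+x_+^3)$, and consider the stationary solution of
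$$dX_t=(\beta_1-\beta_2X_t)\,dt+\exp\big\{\tfrac12(\alpha_1+\alpha_2\phi(X_t))\big\}\,dw_t.\tag{4.1}$$
The true values are $\alpha_0=(0,\sigma)$ with $\sigma\ne0$, and $\beta_0=(0,\kappa)$ with $\kappa>0$. The set $\Theta_\alpha$ is a rectangle containing the origin.

Assumptions 2.1 and 3.7.1 hold. Exponential mixing follows from the minorization (A.1) and the drift bound (A.2); see [11, Chapters 15 and 16]. Assumption 2.1.3 follows from the linear independence of $\{1,\phi\}$ and of $\{1,x\}$ in $L^2(\pi_0)$.

On $\mathbb R_-=(-\infty,0]$ the process is an Ornstein–Uhlenbeck process, and the density of $\pi_0$ is proportional to $e^{-\kappa x^2}$. By reflection and the bivariate normal orthant formula, the stationary Ornstein–Uhlenbeck process stays negative up to time $T$ with probability $\pi^{-1}\arcsin e^{-\kappa T}$; see [13]. Hence
$$P(S_T(\mathbb R_-))=A\arcsin e^{-\kappa T},\qquad A:=\frac2\pi\,\pi_0(\mathbb R_-).\tag{4.2}$$
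On $S_{T_n}(\mathbb R_-)$ the function $M_n$ does not depend on $\alpha_2$. Any positive weight on $|\alpha_2|^\gamma$ therefore forces $\hat\alpha_{n,2}=0$, and
$$E|\hat u_n|^k\ge A|\sigma|^kn^{k/2}e^{-\kappa T_n}.\tag{4.3}$$
This proves the converse in Theorem 3.5. Under sparse tuning, the right-hand side of (4.3) is asymptotically the whole excess over the Gaussian moment.

**Theorem 4.1.** *Consider (4.1) with sparse tuning and any design satisfying (1.2). Let $\mathcal N\sim N(0,2/\pi_0(\phi^2))$. Then, for every $k>0$,*
$$E|\hat u_n|^k=E|\mathcal N|^k+o(1)+\{A|\sigma|^k+o(1)\}\,n^{k/2}e^{-\kappa T_n},$$
$$B_n=2+o(1)+\Big\{\frac A2\,\pi_0(e^{\sigma\phi}-1-\sigma\phi)+o(1)\Big\}\,ne^{-\kappa T_n}.$$
*In particular, $E|\hat u_n|^k\to E|\mathcal N|^k$ if and only if $\kappa T_n-\frac k2\log n\to\infty$. Likewise, $B_n\to2$ if and only if $\kappa T_n-\log n\to\infty$.*

*Proof.* Passing to subsequences, we may assume $T_n/\log n\to\tau\in[0,\infty]$. The case $\tau=\infty$ follows from Theorem 3.5, (3.8) and Corollary 3.14, so let $\tau<\infty$.

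Negligible events contribute $o(1)$ to both expectations and will be discarded. Lemma 3.1, (3.2) and $T_n\lesssim\sqrt n$ give
$$\big|\tilde EG_n-n\,\pi_0(\psi(\cdot,\hat\alpha_n))\big|\le\xi_n\sqrt n.\tag{4.4}$$
Put $\overline X=\max_{t\le T_n}X_t$ and $y=n^{-\eta}$, where $0<\eta<1/36$ will be chosen small. We split the sample space into three parts.

*Step 1: the event $\{\overline X\le0\}$.* Here $\hat\alpha_{n,2}=0$, and $\hat\alpha_{n,1}^2\lesssim K_n(\hat\alpha_n)\le\xi_n/\sqrt n$ by (3.2). Thus $\hat\alpha_n\to0$ uniformly outside a negligible event. Since $2\psi(\cdot,0)=e^{\sigma\phi}-1-\sigma\phi$, formulas (4.2) and (4.4) show that this event contributes the last term in each expansion.

*Step 2: the event $\{0<\overline X\le y\}$.* By (4.4) and the boundedness of $\psi$ and $\Theta$, it suffices to show that this event has probability $o(e^{-\kappa T_n})$.

Let $F(x)=\int_0^xe^{-\sigma\phi(z)/2}dz$ and $U_t=F(X_t)-F(y)$. Then $F(x)=x$ for $x\le0$, and Itô's formula gives
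$$dU_t=(-\kappa U_t+r_t)\,dt+dw_t,\qquad |r_t|\le Cy\ \text{ whenever }U_t\le0.$$
Remove the drift $r_t1_{\{U_t\le0\}}$ by Girsanov's theorem. The logarithm of the density is at most $\xi_n(y\sqrt{T_n}+y^2T_n)$ in absolute value, hence uniformly $o(1)$ outside a negligible event. Under the new measure, $U$ is an Ornstein–Uhlenbeck process until it leaves $\mathbb R_-$.

The density of $U_0$ is $1+o(1)$ times that of $X_0$, uniformly on $[-y^{-1/2},0]$. The event $\{U_0<-y^{-1/2}\}$ is negligible. Consequently
$$P(\overline X\le y)\le(1+o(1))\,P(\overline X\le0)+O(n^{-L})$$
for every $L$. Together with (4.2) and $\tau<\infty$, this proves the claim.

*Step 3: the event $\{\overline X>y\}$.* We first bound the information from below. On $\{\sup_{t\le1}|X_t-X_0|\le y\}$, Itô's formula gives
$$\int_0^1c(X_t,\alpha_0)\,dt=(X_1-X_0)^2-2\int_0^1(X_t-X_0)1_{\{|X_t-X_0|\le y\}}\,dX_t\le y\,\xi_n.$$
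That event is therefore negligible, and we may assume that the path takes the value $\overline X-y$. By Kolmogorov's continuity estimate, we may also assume that on $[0,T_n]$
$$|X_t|\le n^\eta,\qquad |X_t-X_s|\le n^\eta|t-s|^{1/3}\quad\text{for }|t-s|\le1.$$

The path then spends an interval of length $n^{-6\eta}/64$ within $y/4$ of each of the levels $\overline X$ and $\overline X-y$. Each interval contains a fraction $\gtrsim n^{-7\eta}$ of the sampling times. Since $\phi'\gtrsim n^{-4\eta}$ on $[y/4,n^\eta]$, the values of $\phi$ on the two intervals differ by $\gtrsim n^{-5\eta}$. The empirical variance of $\phi(X_{t_{j-1}})$ is thus $\gtrsim n^{-17\eta}$.

This variance is the determinant of the empirical Gram matrix of $(1,\phi)$, whose trace is at most $2$. It follows that $K_n(\alpha)\gtrsim n^{-17\eta}|\alpha-\alpha_0|^2$, and (3.2) gives $|\hat u_n|\le\xi_nn^{17\eta}$.

By (3.6), the event $\{\overline X>y\}\cap\Omega_n^c$ therefore contributes at most $Cn^{18k\eta}e^{-\ell T_n}+o(1)$ to $E|\hat u_n|^k$. By (3.9), the same bound with $k=2$ holds for its contribution to $B_n$. If $\tau>0$, the bound is $o(1)$ for small $\eta$. If $\tau=0$, it is $o(n^{k/2}e^{-\kappa T_n})$.

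Finally, $\{\overline X>y\}\cap\Omega_n$ has probability tending to one. On it, $|\hat u_n|^k$ and $G_n$ are uniformly integrable by (3.6) and (3.9). By (3.8) and the proof of Corollary 3.14, it contributes $E|\mathcal N|^k+o(1)$ and $2+o(1)$, respectively. ∎

### 4.2 Dependence on the penalty

Keep the drift of (4.1), and replace the diffusion coefficient by
$$\log c(x,\alpha)=\rho\alpha_1+\alpha_2(1+\phi(x)),\qquad\alpha_0=(0,\sigma).$$
Here $\rho>0$ is the scale of the irrelevant covariate, and we assume $(\sigma/\rho,0)\in\Theta_\alpha$. Take $R(\alpha)=|\alpha_1|^\gamma+|\alpha_2|^\gamma$ with sparse tuning, and let $T_n\sim\tau\log n$ with $0<\tau<\infty$.

The set $Z_{(\alpha,e)}$ equals $\mathbb R_-$ when $e$ is parallel to $(1,-\rho)$, and it has at most one point otherwise. Formula (4.2) still holds, so the corresponding exit rates are $\kappa$ and $\infty$. Along the line $\alpha(s)=(s\sigma/\rho,(1-s)\sigma)$,
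$$R(\alpha(s))/R(\alpha_0)=\rho^{-\gamma}|s|^\gamma+|1-s|^\gamma.$$
For $\rho<1$ this exceeds $1$ whenever $s\ne0$. Also $\varrho(\alpha_0,e)=|e_1|^\gamma>0$ in these directions, so $\underline\Lambda=\infty$. For $\rho>1$ the ratio is less than $1$ at $s=1$, so $\underline\Lambda=\overline\Lambda=\kappa$.

Two other estimators serve for comparison. The oracle estimator fixes $\alpha_1=0$. It has all moments bounded by (3.2), because $1+\phi\ge1$. The ridge estimator uses $\lambda_n|\alpha|^2$ with $0<\lambda_n\lesssim\sqrt n$. On $S_{T_n}(\mathbb R_-)$ it avoids a fixed neighborhood of $\alpha_0$, because $M_n$ is constant along $(1,-\rho)$ while the derivative of $|\alpha|^2$ in that direction does not vanish at $\alpha_0$. Together with Theorem 3.5, where $\Lambda_0=\kappa$, this determines its critical order.

| Estimator | $k_c$ for $\rho<1$ | $k_c$ for $\rho>1$ |
|---|---|---|
| Oracle | $\infty$ | $\infty$ |
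| Bridge | $\infty$ | $2\tau\kappa$ |
| Ridge | $2\tau\kappa$ | $2\tau\kappa$ |

By (3.8), the bridge estimator has the oracle limit law for every $\rho$. For $\rho<1$ the penalty on the zero component makes all its moments converge to the oracle values. For $\rho>1$ every moment of order above $2\tau\kappa$ diverges.

## Appendix A. Exit rate estimates

Let $P_t$ be the transition semigroup under $\theta_0$. We use two standard facts about nondegenerate diffusions.

First, for every ball $B$ there is $\epsilon>0$ such that
$$P_1(x,\cdot)\ge\epsilon\nu\qquad\text{for all }x\in B,\tag{A.1}$$
where $\nu$ is the uniform law on $B$. This follows from the positivity and continuity of the Dirichlet heat kernel of a larger ball [4, Chapter 3]. In particular, $\pi_0$ dominates a positive multiple of Lebesgue measure on each ball.

Second, if $c$ is bounded and uniformly elliptic and the coefficients are Lipschitz, then $P_1(x,\cdot)$ has a density bounded uniformly in $x$ [10].

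### A.1 Proof of Lemma 3.3

We adapt the generating function argument for Kendall's renewal theorem; see [11, Chapter 15].

Take an admissible $f\not\equiv0$. Choose a ball $B$ that contains its support and satisfies $P(X_t\in B)\ge1/2$ for all $t$. With $\epsilon$ and $\nu$ from (A.1), put
$$s(x)=\epsilon\,E_x\big[(1-e^{-\int_0^1f(X_t)dt})\,1_B(X_1)\big],\qquad \mathsf P=P_2,\qquad \bar{\mathsf P}=\mathsf P-s\otimes\nu.$$
Then $\nu(s)>0$. The Markov property at time $1$ gives
$$0\le E_x\big[e^{-\int_0^2f(X_t)dt};\,X_2\in\cdot\,\big]\le\bar{\mathsf P}(x,\cdot).$$
If $\mu$ is the law of $X_0$, it therefore suffices to show that $\mu\bar{\mathsf P}^m1$ decays exponentially.

For $j\ge1$ we have $\mu\mathsf P^j\ge\epsilon\nu/2$, so the density $r_j=d\nu/d(\mu\mathsf P^j)$ is bounded. Apply the covariance inequality for strong mixing to $r_j(X_{2j})$ and $s(X_{2m})$. It shows that
$$|\nu\mathsf P^{m-j}s-\mu\mathsf P^ms|,\qquad j=1,2,$$
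decay exponentially in $m$. Hence $\nu\mathsf P^ms$ and $\mu\mathsf P^ms$ converge exponentially fast to a common limit $\bar s\ge\epsilon\nu(s)/2>0$.

For $|z|<1$ put
$$U_\mu(z)=\sum_{m\ge0}z^m\mu\mathsf P^ms,\qquad F_\mu(z)=\sum_{m\ge0}z^m\mu\bar{\mathsf P}^ms,$$
and define $U_\nu,F_\nu$ likewise. Expanding $\mathsf P^m$ according to the first factor $s\otimes\nu$ gives
$$U_\mu=F_\mu(1+zU_\nu),\qquad(1-zF_\nu)(1+zU_\nu)=1.$$
Since $s=1-\bar{\mathsf P}1$, the coefficients of $F_\nu$ telescope and $|F_\nu|\le1$. Thus $|1+zU_\nu|\ge1/2$.

By the exponential convergence, $(1-z)U_\mu$ and $H(z)=(1-z)(1+zU_\nu)$ extend analytically to a disc of radius greater than one. Both equal $\bar s$ at $z=1$. Moreover $|H(z)|\ge|1-z|/2$ for $|z|\le1$, so $H$ has no zero in the closed unit disc. It follows that $F_\mu=(1-z)U_\mu/H$ is analytic in a larger disc, with $F_\mu(1)=1$. Therefore
$$\mu\bar{\mathsf P}^m1=1-\sum_{j<m}\mu\bar{\mathsf P}^js=\sum_{j\ge m}\mu\bar{\mathsf P}^js$$
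decays exponentially. ∎

### A.2 Proof of Lemma 3.8

The relation between exit rates and Feynman–Kac exponents is classical for regular domains [3]. We give a proof because our sets may be unbounded and irregular.

Let $W(x)=\exp\sqrt{1+|x|^2}$, and let $\mathcal L$ be the generator. Assumption 3.7.1 gives $\mathcal LW^r/W^r\to-\infty$ as $|x|\to\infty$, for every $r>0$. Hence, for all $r,K>0$,
$$P_tW^r\le e^{-Kt}W^r+C_{r,K}.\tag{A.2}$$
In particular $\pi_0(W^r)<\infty$, and $P_tW/W$ vanishes at infinity for each $t>0$.

Write $S_T=S_T(Z)$, and for integers $m\ge1$ put
$$Q_mg(x)=E_x[g(X_m);S_m],\qquad N_m=\sup_x\frac{Q_mW(x)}{W(x)},\qquad \ell_0=\sup_{m\ge1}\Big(-\frac1m\log N_m\Big).$$
The sequence $N_m$ is bounded by (A.2), so $\ell_0\in[0,\infty]$. We prove
$$\ell_0\le\Lambda(Z)\le\liminf_T-\frac1T\log P_\mu(S_T)\le\limsup_T-\frac1T\log P_\mu(S_T)\le\ell_0.\tag{A.3}$$
The second inequality holds because $P_\mu(S_T)\le P(S_T)\le Ee^{-\int_0^Tf(X_t)dt}$ for every admissible $f$.

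For the first inequality, take $\ell<\ell_0$ and $m$ with $N_m<e^{-\ell m}$. Choose admissible functions $f_i$ increasing to $\infty$ on $Z^c$. The functions
$$x\mapsto W(x)^{-1}E_x\big[W(X_m)\,e^{-\int_0^mf_i(X_t)dt}\big]$$
are continuous and vanish at infinity, by continuous dependence on the starting point and (A.2). They decrease to $Q_mW/W$, because a continuous path that meets the open set $Z^c$ spends positive time there.

Their superlevel sets at height $e^{-\ell m}$ are compact and decrease to the empty set, so one of them is empty. For that index $i$, iteration gives
$$E\,e^{-\int_0^{jm}f_i(X_t)dt}\le\pi_0(W)\,e^{-\ell jm}\qquad\text{for all }j\ge1.$$
Thus $\Lambda(Z)\ge\ell$.

For the last inequality in (A.3), assume $\ell_0<\infty$ and fix $\epsilon\in(0,1/2)$. By (A.2), there are balls $B,B'$ such that $P_1W\le\epsilon W$ outside $B$ and $P_1(W1_{B'^c})\le\epsilon$ on $B$. On $B'$ we have $P_1(x,dy)\le C\mu(dy)$, because the transition density is bounded. Since $Q_{m+1}W\le P_1Q_mW$, we obtain for every $r>1$
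$$N_{m+1}\le\epsilon N_m+C\mu(Q_mW)\le\epsilon N_m+C_{\epsilon,r}\,P_\mu(S_m)^{1-1/r}.$$
The last step uses Hölder's inequality and $\mu\le\pi_0$.

Fix $\delta>0$ and iterate this bound $j=\lceil\delta m\rceil$ times. As $P_\mu(S_m)$ is nonincreasing in $m$,
$$e^{-\ell_0(m+j)}\le N_{m+j}\le C\epsilon^j+2C_{\epsilon,r}\,P_\mu(S_m)^{1-1/r}.$$
Choose $\epsilon$ so that $\delta\log(1/\epsilon)>\ell_0(1+\delta)$. The term $C\epsilon^j$ is then of smaller order than the left-hand side, and
$$\limsup_m-\frac1m\log P_\mu(S_m)\le\frac{\ell_0(1+\delta)}{1-1/r}.$$
Letting $\delta\downarrow0$ and $r\uparrow\infty$, and using monotonicity in $T$, proves (A.3). ∎
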